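\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\sphere}{\mathsf{S}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

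\title[The golfing width]{The golfing width: a criterion for stable convex recovery\\ that is sharp up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines, up to logarithmic factors, how many independent and identically distributed linear measurements a convex program needs to reconstruct a structured signal stably. The regularizer is an arbitrary convex function. The answer involves a one-sided, weighted variant of the mean empirical width, which we call the golfing width.

When the marginals of the measurement vector have bounded fourth moments, a small golfing width forces the minimum conic singular value to have the optimal order. Conversely, a minimum conic singular value of the optimal order forces the golfing width to be small once the sample grows by a polylogarithmic factor. For ensembles with only two moments, including spiky ones, the same width governs the stable recovery of each fixed linear functional of the signal, again up to polylogarithmic factors. All the comparisons lose factors that are polynomial in the stability constant and, where it is used, the fourth-moment bound. The main tool is a coupling that replaces unwanted measurements with decoys and restores exact independence.
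\end{abstract}

\maketitle

\section{Motivation}

Suppose that we observe random linear measurements of a structured signal, and we try to reconstruct the signal by minimizing a convex function. We would like to read off the required number of measurements from the function and from the distribution of a single measurement.

For standard Gaussian measurements, this number is essentially the squared Gaussian width of a descent cone. That many measurements suffice~\cite{Gor88,RV08,CRPW12}, and substantially fewer do not~\cite{ALMT14}. The same answer holds for a large class of matrices with independent entries, provided that the cone has dimension proportional to the ambient space~\cite{OT18}. In general, however, the Gaussian width is the wrong parameter. Heavy tails can raise the number of measurements enormously, even when fourth moments are bounded~\cite{LM17}. Recent work on a question of Banerjee et al.~\cite{BCS15} confirms that a small-ball hypothesis does not restore the Gaussian answer; see~\cite{Zha26} and the related paper~\cite{FXZT26}.

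Two methods dominate the analysis of general ensembles. Tropp's \emph{bowling scheme}~\cite{Tro15} combines Mendelson's Small Ball Method~\cite{KM15,Men15} with conic duality. It treats every convex regularizer and tolerates heavy tails, but it can be very wasteful for spiky measurements. (See~\cite{Men21} for an extension of the underlying method.) Gross's \emph{golfing scheme}~\cite{Gro11,CP11} builds a dual certificate from successive batches of measurements. It handles many spiky ensembles, but it is usually tailored to one regularizer. Both methods give sufficient conditions only. When they fail, we do not learn whether the fault lies with the proof or with the measurements.

This paper gives a condition that is also necessary. It is phrased in terms of the \emph{golfing width}, which is the expected distance to the polar of the descent cone from a shifted sum of independent random vectors. The bowling scheme estimates a quantity of exactly this kind. The differences are that we do not symmetrize the sum, and we allow each measurement to carry a weight that depends on that measurement alone.

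We prove that the sample size where the golfing width drops below $1/2$ matches the number of measurements needed for stable recovery, up to a polylogarithmic factor and up to polynomial changes in the stability constant. With bounded fourth moments, ``stable'' refers to the usual Euclidean error bound. With two moments, it refers to the error in each fixed direction. As far as we know, no two-sided criterion has been available for general cones and general ensembles with independent rows.

The necessity of the condition is the less expected half. A dual certificate may coordinate its coefficients across the whole sample, and stability places no upper bound on how strongly a descent direction can correlate with the measurements. Nevertheless, with slightly more measurements, coefficients chosen one at a time give an approximate certificate.

\subsection{Roadmap}

Section~\ref{sec:setup} describes the recovery problem and the two notions of stability. Section~\ref{sec:width} defines the golfing width, states the results, and compares them with the bowling scheme. The remaining sections contain the proofs. Section~\ref{sec:golf} runs the golfing scheme on a general cone. Section~\ref{sec:decoy} develops the coupling. Section~\ref{sec:suff} uses it to bound the minimum conic singular value, and Section~\ref{sec:nec} uses it to prove the converse.

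\section{Stable reconstruction by convex programming}
\label{sec:setup}

We write $\norm{\cdot}$ for the Euclidean norm, $\ball$ for the unit ball of $\R^d$, and $\sphere$ for the unit sphere. For a real random variable, $\norm{X}_p := (\E|X|^p)^{1/p}$. The positive and negative parts of a number are $a_+$ and $a_-$. The letters $c$ and $C$ denote positive absolute constants whose values may vary.

\subsection{The measurement model}

Let $\phi$ be a random vector in $\R^d$ with law $\mu$. Our only standing assumption is the normalization
\begin{equation}\label{eqn:norm}
\E \ip{\phi}{u}^2 \le \norm{u}^2 \quad\text{for all $u\in\R^d$.}
\end{equation}
Isotropic vectors satisfy~\eqref{eqn:norm}, and so does a suitable multiple of any vector with finite second moment. The $m\times d$ matrix $\Phi$ has rows $\phi_1,\dots,\phi_m$, which are independent copies of $\phi$. We observe $y=\Phi x^\natural+e$, where $x^\natural$ is the signal and $\norm{e}\le\eta$.

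\subsection{Two notions of stability}

Let $f$ be a proper convex function that is finite at $x^\natural$. Consider the programs
\begin{gather}
\text{minimize } f(x) \quad\text{subject to}\quad \norm{\Phi x-y}\le\eta; \label{eqn:prog1}\\
\text{minimize } \norm{\Phi x-y} \quad\text{subject to}\quad f(x)\le f(x^\natural). \label{eqn:prog2}
\end{gather}
The \emph{descent cone} consists of the vectors $u$ with $f(x^\natural+tu)\le f(x^\natural)$ for some $t>0$. Let $K$ be its closure. From now on, $K$ may be any closed convex cone other than $\{0\}$. The \emph{minimum conic singular value} is
$$
\lambda_{\min}(\Phi;K) := \min\{\norm{\Phi u} : u\in K\cap\sphere\}.
$$

\begin{definition}[Stability]
Let $\Lambda\ge1$. The matrix $\Phi$ is \emph{$\Lambda$-stable} if $\lambda_{\min}(\Phi;K)\ge\sqrt m/\Lambda$. It is \emph{$\Lambda$-stable in the direction} $r\in\sphere$ if
$$
\ip{r}{u}\le \frac{\Lambda}{\sqrt m}\,\norm{\Phi u} \quad\text{for all $u\in K$.}
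$$
\end{definition}

A matrix is $\Lambda$-stable precisely when it is $\Lambda$-stable in all directions at once. Because of~\eqref{eqn:norm}, a constant value of $\Lambda$ is the best that we can expect.

These definitions describe the reconstruction error. If $\widehat x$ solves either program, then $u=\widehat x-x^\natural$ lies in $K$ and satisfies $\norm{\Phi u}\le2\eta$; cf.~\cite{CRPW12,Tro15}. The two notions therefore give, respectively,
$$
\norm{\widehat x-x^\natural}\le \frac{2\Lambda\eta}{\sqrt m}
\qquad\text{and}\qquad
\ip{r}{\widehat x-x^\natural}\le \frac{2\Lambda\eta}{\sqrt m}.
$$
Conversely, if $u$ is a descent direction and $t$ is small, then the noise $e=t\Phi u$ makes $x^\natural+tu$ a solution of~\eqref{eqn:prog2}. For that program, each error bound is thus equivalent to the corresponding notion of stability, up to the factor two.

\section{The golfing width}
\label{sec:width}

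Let $K^\circ:=\{v:\ip{v}{u}\le0\text{ for all }u\in K\}$ be the polar cone, and let $\Pi_K$ be the Euclidean projection onto $K$. Moreau's decomposition implies that
\begin{equation}\label{eqn:moreau}
\dist(x,K^\circ)=\norm{\Pi_Kx}=\max_{u\in K\cap\ball}\ip{x}{u},
\qquad\text{and}\qquad
\ip{x}{u}\le\ip{\Pi_Kx}{u}\quad\text{for $u\in K$.}
\end{equation}

\subsection{Scores and test pairs}

A \emph{score} is a Borel function $s:\R^d\to\R$ with $\norm{s(\phi)}_2<\infty$. It determines the weighted average
$$
h_n(s):=\frac1n\sum_{i=1}^n s(\phi_i)\,\phi_i .
$$

\begin{definition}[Golfing width]
For $n\ge1$ and $\Lambda\ge1$, set
$$
G_n(K;\Lambda):=\sup_{r\in\sphere}\ \inf_{\norm{s(\phi)}_2\le\Lambda}\ \E\dist\big(r-h_n(s),\,K^\circ\big).
$$
\end{definition}

The score may depend on the target $r$, but it is chosen before the sample is drawn. The zero score shows that $G_n\le1$. By Jensen's inequality, the expectation is nonincreasing in $n$. We obtain upper bounds by exhibiting a score. For lower bounds, we exhibit the following dual object.

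\begin{definition}[Test pair]
A \emph{test pair of size $n$} consists of independent copies $\phi_1,\dots,\phi_n$ of $\phi$ and a random vector $u\in K\cap\ball$ whose joint law is invariant under permutations of the $\phi_i$.
\end{definition}

The vector $u$ may depend on the sample in any manner. We can always arrange the invariance by shuffling the sample at random. Since the maximum in~\eqref{eqn:moreau} is attained by a symmetric function of the sample,
\begin{equation}\label{eqn:dual}
\E\dist\big(r-h_n(s),K^\circ\big)=\max_{\text{test pairs of size }n}\ \E\big[\ip{r}{u}-s(\phi_1)\ip{\phi_1}{u}\big].
\end{equation}
In particular, every test pair of size $n$ yields the bound
\begin{equation}\label{eqn:lower}
G_n(K;\Lambda)\ \ge\ \norm{\E u}-\Lambda\,\big\Vert \E[\ip{\phi_1}{u}\mid\phi_1]\big\Vert_2 .
\end{equation}

\subsection{Main results}

The first theorem says that a small golfing width is necessary for stability. It requires nothing beyond~\eqref{eqn:norm}.

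\begin{theorem}[Stability forces a small width]\label{thm:nec}
Let $\Lambda\ge1$, $\eps\in(0,1]$, and $r\in\sphere$. Suppose that the $m\times d$ matrix $\Phi$ is $\Lambda$-stable in the direction $r$ with probability at least $1/2$. Then there is a score with $\norm{s(\phi)}_2\le\sqrt2\,\Lambda$ such that
$$
\E\dist\big(r-h_n(s),K^\circ\big)\le\eps
\quad\text{whenever}\quad
n\ge C\,m\,(\Lambda/\eps)^{12}\log^{10}(3dm\Lambda/\eps).
$$
\end{theorem}

The second theorem gives sufficiency for ensembles with four moments. It has no logarithmic loss and no dependence on the dimension.

\begin{theorem}[Sufficiency with four moments]\label{thm:suff}
Let $\kappa,\Lambda\ge1$. Assume that
\begin{equation}\label{eqn:fourth}
\norm{\ip{\phi}{u}}_4\le\kappa\quad\text{for all $u\in K\cap\ball$,}
\end{equation}
and that $G_n(K;\Lambda)<1/2$. If $m\ge C(\kappa\Lambda)^{49}\,n$, then
$$
\lambda_{\min}(\Phi;K)\ge\frac{c\sqrt m}{\kappa^5\Lambda^6}
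\quad\text{with probability at least}\quad 1-\exp\big(-cm/(\kappa\Lambda)^{48}\big).
$$
\end{theorem}

The third theorem covers arbitrary ensembles. Let $w(K):=\E\norm{\Pi_Kg}\le\sqrt d$ be the Gaussian width of $K\cap\ball$, where $g$ is a standard normal vector.

\begin{theorem}[Sufficiency in general]\label{thm:golf}
Assume that $G_n(K;\Lambda)<1/2$. Let $t\ge1$ and $m\ge C\,t\,n\log(2+w(K))$. For each fixed $r\in\sphere$, with probability at least $1-\mathrm e^{-t}$, the matrix $\Phi$ is $C\Lambda$-stable in the direction $r$ and
$$
\lambda_{\min}(\Phi;K)\ge\frac{c\sqrt m}{\Lambda\,w(K)}.
$$
In particular, recovery from noiseless measurements is exact on this event.
\end{theorem}

To combine these results, we introduce three thresholds, each equal to $+\infty$ when no integer qualifies.
\begin{itemize}
\item $m_\star(\Lambda)$ is the least $m$ for which $\Phi$ is $\Lambda$-stable with probability at least $1/2$.
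\item $m_{\rm dir}(\Lambda)$ is the least $m$ such that, for each $r\in\sphere$, the matrix $\Phi$ is $\Lambda$-stable in the direction $r$ with probability at least $1/2$. Clearly $m_{\rm dir}(\Lambda)\le m_\star(\Lambda)$.
\item $n_\star(\Lambda)$ is the least $n$ for which $G_n(K;\Lambda)<1/2$.
\end{itemize}

\begin{corollary}[The number of measurements]\label{cor:main}
For every closed convex cone $K\ne\{0\}$, every ensemble that satisfies~\eqref{eqn:norm}, and every $\Lambda\ge1$,
\begin{align*}
n_\star(2\Lambda)&\le C\Lambda^{12}\,m\log^{10}(3dm\Lambda)\quad\text{for $m=m_{\rm dir}(\Lambda)$ and for $m=m_\star(\Lambda)$;}\\
m_{\rm dir}(C\Lambda)&\le C\,n_\star(\Lambda)\log(2d).
\end{align*}
If~\eqref{eqn:fourth} also holds with $\kappa\ge1$, then
$$
m_\star(C\kappa^5\Lambda^6)\le C(\kappa\Lambda)^{49}\,n_\star(\Lambda).
$$
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:nec} with $\eps=1/3$, Theorem~\ref{thm:golf} with $t=1$, and Theorem~\ref{thm:suff}.
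\end{proof}

We prove Theorem~\ref{thm:golf} by golfing. Therefore, the golfing scheme is complete in the following sense. If any method establishes $\Lambda$-stability with $m$ measurements, then golfing with suitable scores establishes exact recovery with more measurements by a factor that is polynomial in $\Lambda$ and $\log(3dm)$.

\subsection{Comparison with the bowling scheme}

Introduce the nondegeneracy parameter and the mean empirical width:
$$
\alpha:=\inf_{u\in K\cap\sphere}\E|\ip{\phi}{u}|
\qquad\text{and}\qquad
W_n:=\E\sup_{u\in K\cap\ball}\ \frac1{\sqrt n}\sum_{i=1}^n\epsilon_i\ip{\phi_i}{u},
$$
where the $\epsilon_i$ are independent random signs. The paper~\cite{Tro15} takes the supremum over $K\cap\sphere$, which changes $W_n$ by at most one. Its lower bound on the conic singular value has the leading terms $\xi\sqrt n\,Q_{2\xi}-2W_n$, where $Q_{2\xi}:=\inf_{u\in K\cap\sphere}\Prob\{|\ip{\phi}{u}|\ge2\xi\}$. Since $2\xi Q_{2\xi}\le\alpha$, this expression is positive only if
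\begin{equation}\label{eqn:bowl}
4W_n<\alpha\sqrt n .
\end{equation}
The golfing criterion holds no later than this one does.

\begin{proposition}[Bowling implies golfing]
If $\alpha>0$, then $G_n(K;1/\alpha)\le 2W_n/(\alpha\sqrt n)$. In particular, \eqref{eqn:bowl} implies that $G_n(K;1/\alpha)<1/2$.
\end{proposition}

\begin{proof}
Fix $r\in\sphere$. We have $\ip{r}{u}\le\alpha^{-1}\E|\ip{\phi}{u}|$ on $K$. By the minimax theorem~\cite{Sio58}, there is one score with $|s|\le1/\alpha$ such that $\ip{r}{u}\le\E[s(\phi)\ip{\phi}{u}]$ for all $u\in K$. Hence
$$
\E\dist\big(r-h_n(s),K^\circ\big)\le\E\sup_{u\in K\cap\ball}\ip{\E h_n(s)-h_n(s)}{u}.
$$
Symmetrization and the contraction principle~\cite{LT91} complete the estimate.
\end{proof}

\subsection{Examples}

In these examples, $j$ is uniform on $\{1,\dots,d\}$ and $\mathbf e_j$ is a standard basis vector.

\begin{example}[A one-sided cone]
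Let $\phi=\sqrt d\,\mathbf e_j$ and $K=\{u:u_k\le3u_l\text{ for all }k,l\}$. Every $u\in K\cap\sphere$ satisfies $1/3\le\ip{\phi}{u}\le3$. Thus~\eqref{eqn:fourth} holds with $\kappa=3$, and one measurement is already $3$-stable. The constant score $s=3$ gives $G_1(K;3)=0$, in agreement.

On the other hand, \eqref{eqn:bowl} fails for all $n\le d/8$. To see this, let $u$ equal $3/\sqrt{2d}$ on the coordinates where $\sum_i\epsilon_i\phi_i$ is positive, and let it equal $1/\sqrt{2d}$ elsewhere. This choice shows that $W_n\ge(1-n/d)\sqrt{n/2}$, while $\alpha\le1$.
\end{example}

\begin{example}[Spiky measurements]\label{ex:coupon}
Let $\phi=\sqrt d\,\mathbf e_j$ and $K=\R^d$. The score $s(x)=\ip{x}{r}$ gives $G_n(K;1)\le\sqrt{(d-1)/n}$. Theorem~\ref{thm:golf} then yields recovery from $Cd\log(2d)$ measurements. This order is correct because we must sample every coordinate. Thus, the logarithm in Theorem~\ref{thm:golf} is necessary, and Theorem~\ref{thm:suff} needs some hypothesis like~\eqref{eqn:fourth}.
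\end{example}

\begin{example}[Collisions]\label{ex:birthday}
Let $\phi=(1,\,\epsilon\sqrt d\,\mathbf e_j)\in\R^{1+d}$ with an independent random sign $\epsilon$. Take $K=\R^{1+d}$ and $r=(1,0)$. Among $m=\lceil C\sqrt d\rceil$ measurements, it is likely that two have the same index and opposite signs. Their average is $r$, so $\Phi$ is $\Lambda$-stable in the direction $r$ with $\Lambda=\sqrt m$.

Now take $n\le d/2$ measurements, and call one of them \emph{lonely} if no other has the same index. Set $A=(1-1/d)^{1-n}\le2$ and
$$
u=\frac1{\sqrt3}\Big(1,\ -\frac{A}{\sqrt d}\sum_{i\text{ lonely}}\epsilon_i\mathbf e_{j_i}\Big).
$$
This defines a test pair with $\E[\ip{\phi_1}{u}\mid\phi_1]=0$. By~\eqref{eqn:dual}, every score has $\E\dist(r-h_n(s),K^\circ)\ge1/\sqrt3$. Consequently, Theorem~\ref{thm:nec} must lose a factor of at least $c\Lambda^2$.
\end{example}

\subsection{Scope}

Let us record what the results do not cover.
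\begin{itemize}
\item We characterize stable recovery. We give only a sufficient condition for exact recovery with no control on $\Lambda$, which can rely on rare coincidences like the one in Example~\ref{ex:birthday}.
\item Without~\eqref{eqn:fourth}, the two-sided statement concerns stability in each fixed direction. The Euclidean bound in Theorem~\ref{thm:golf} loses a factor $w(K)$.
\item Theorem~\ref{thm:golf} extends to independent blocks of measurements, a setting raised in~\cite[Sec.~5.4]{Tro15}; see Remark~\ref{rem:blocks}. We prove the converse only for scalar measurements.
\item We have not optimized the exponents, and the constants are too large for numerical use.
\end{itemize}

\section{Golfing on a general cone}
\label{sec:golf}

This section proves Theorem~\ref{thm:golf}, which is the most elementary of the three results. The iteration is due to Gross~\cite{Gro11}, except that we project onto the cone instead of a tangent space. Projections onto the descent cone play a similar role in the analysis of projected gradient methods~\cite{ORS18}.

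\subsection{Setup}

Assume that $G_n(K;\Lambda)<1/2$. For a fixed score, $\E\dist(r-h_n(s),K^\circ)$ is a 1-Lipschitz function of $r$. We may therefore choose scores on a fine finite net of the sphere, assign to each unit vector the score of a nearest net point, and extend by homogeneity. The result is a jointly Borel family $\{s_x:x\in\R^d\}$ with
\begin{equation}\label{eqn:scores}
\norm{s_x(\phi)}_2\le\Lambda\norm{x}
\qquad\text{and}\qquad
\E\dist\big(x-h_{n'}(s_x),K^\circ\big)\le\tfrac12\norm{x}\quad\text{for all $n'\ge n$.}
\end{equation}

\subsection{The iteration}

Abbreviate $w=w(K)$, and set $k=\lceil\log_2(100(1+w))\rceil$. For now, suppose that $\Phi$ has $2nk$ rows. Select disjoint batches $I_1,\dots,I_k$ of rows with sizes $n_j=n\lceil k2^{-j}\rceil$. Given $x\in\R^d$, define
$$
r_0=\Pi_Kx,\qquad
v_j=\frac1{n_j}\sum_{i\in I_j}s_{r_{j-1}}(\phi_i)\,\phi_i,\qquad
r_j=\Pi_K(r_{j-1}-v_j).
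$$
The vector $r_{j-1}$ is independent of the batch $I_j$, so~\eqref{eqn:scores} gives $\E\norm{r_j}\le2^{-j}\norm{r_0}$. For $u\in K$, the relation~\eqref{eqn:moreau} gives $\ip{r_{j-1}}{u}\le\ip{v_j}{u}+\ip{r_j}{u}$. Sum over $j$, and use Cauchy--Schwarz in each batch:
\begin{equation}\label{eqn:AR}
\ip{x}{u}_+\le A(x)\norm{\Phi u}+R(x)\norm{u}\quad\text{for all $u\in K$,}
\end{equation}
where $A(x):=\sum_jn_j^{-1}\big(\sum_{i\in I_j}s_{r_{j-1}}(\phi_i)^2\big)^{1/2}$ and $R(x):=\norm{r_k}$. These variables satisfy
$$
\E A(x)\le\sum_{j=1}^k\frac{2^{1-j}\Lambda\norm{r_0}}{\sqrt{n_j}}\le\frac{5\Lambda\norm{\Pi_Kx}}{\sqrt{nk}}
\qquad\text{and}\qquad
\E R(x)\le2^{-k}\norm{\Pi_Kx}.
$$

\subsection{Removing the residual}

Apply~\eqref{eqn:AR} with an independent standard normal vector $x=g$, and average over $g$ alone. Writing $\bar A=\E_gA(g)$ and $\bar R=\E_gR(g)$, we obtain
$$
\norm{u}/\sqrt{2\pi}\le\bar A\norm{\Phi u}+\bar R\norm{u}\quad\text{for all $u\in K$.}
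$$
By Markov's inequality, with probability at least $3/4$, none of $\bar A,\bar R,A(r),R(r)$ exceeds sixteen times its mean. On this event, $\bar R\le0.16$, and so $\norm{u}\le340\Lambda w\norm{\Phi u}/\sqrt{nk}$ on $K$. Insert this bound into~\eqref{eqn:AR} with $x=r$ to get $\ip{r}{u}_+\le140\Lambda\norm{\Phi u}/\sqrt{nk}$ on $K$.

Finally, suppose that $m\ge Ctnk$. Form $T=\lfloor m/(2nk)\rfloor\ge8t$ disjoint groups of $2nk$ rows. By Hoeffding's inequality, at least half of the groups satisfy the last two bounds, except with probability $\mathrm e^{-T/8}\le\mathrm e^{-t}$. Square the bounds and add them over the successful groups. This proves Theorem~\ref{thm:golf}. \qed

\begin{remark}[Blocks]\label{rem:blocks}
Suppose that $\Phi$ stacks $m$ independent copies $B_1,\dots,B_m$ of a random $q\times d$ matrix. Allow scores with values in $\R^q$ and $\E\norm{s(B_1)}^2\le\Lambda^2$, and set $h_n(s)=n^{-1}\sum_iB_i^{\mathsf t}s(B_i)$. The statement and proof of Theorem~\ref{thm:golf} are unchanged.
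\end{remark}

\section{Decoys}
\label{sec:decoy}

In both remaining proofs, we have a sample and a vector $u$ that depends on it. We want to keep part of the sample, but the part we keep is no longer independent with law $\mu$. We repair it by inserting new measurements, which we call \emph{decoys}. The construction is a sequential maximal coupling in the manner of Marton~\cite{Mar86}. The additional point we need is that $u$ responds to a decoy no more strongly, on average, than a worst-case fixed vector responds to a fresh measurement.

We use the following standard facts; see~\cite{CT06} or~\cite[Chap.~4]{BLM13}.

\begin{fact}[Relative entropy]\label{fact:entropy}
For a probability density $q$ with respect to a probability measure $\nu$, write $D(q):=\int q\log q\dd\nu$.
\begin{enumerate}
\item Pinsker's inequality states that $\int|q-1|\dd\nu\le\sqrt{2D(q)}$.
\item If $\nu$ is a product measure, then $D(q)$ is the sum of the expected relative entropies of the successive conditional laws. It is also at least the sum of the relative entropies of the marginals on disjoint groups of coordinates.
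\item If $X_1,\dots,X_k$ are independent, then the mutual information satisfies $\sum_iI(X_i;Y)\le I(X_1,\dots,X_k;Y)$. If $X$ is independent of $Y$ and $Z$ is discrete, then $I(X;Y,Z)$ is at most the entropy of $Z$.
\end{enumerate}
\end{fact}

\subsection{One decoy}

In the next statement, $b=1$ means that we are permitted to keep the vector, and $c=1$ means that we do keep it.

\begin{lemma}[One decoy]\label{lem:one}
Let $\mathcal G$ be a $\sigma$-field, and let $\nu$ be a probability measure on $\R^d$. Let $X\in\R^d$ and $b\in\{0,1\}$ be random, with $\Prob\{X\in\mathrm dx,\ b=1\mid\mathcal G\}=\rho(x)\,\nu(\mathrm dx)$. Let $u$ be any random vector on the same space with values in a set $T$. Using additional independent randomness, we can construct $\psi\in\R^d$ and $c\in\{0,1\}$, with $c\le b$ and with $\psi=X$ on $\{c=1\}$, such that:
\begin{enumerate}
\item $\psi$ has law $\nu$ and is independent of $\mathcal G$;
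\item $\Prob\{b=1,\ c=0\}=\E\int(\rho-1)_+\dd\nu$;
\item $\E[(1-c)F(\psi,u)]\le\sup_{v\in T}\int F(x,v)\,\nu(\mathrm dx)$ for every Borel function $F\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
When $b=1$, set $c=1$ with probability $\min\{1,1/\rho(X)\}$. In all other cases, set $c=0$. Given $\mathcal G$, the kept vector has the density $\min\{\rho,1\}$, which proves (2). It also shows that $\pi:=\Prob\{c=0\mid\mathcal G\}=\int(1-\rho)_+\dd\nu$.

When $c=0$, use fresh randomness to draw $\psi$ from the density $(1-\rho)_+/\pi$. Since $\min\{\rho,1\}+(1-\rho)_+=1$, claim (1) follows. The density of the decoy is at most $1/\pi$, and $\E[(1-c)/\pi\mid\mathcal G]\le1$. These two observations give (3).
\end{proof}

\subsection{Keeping the marked measurements}

Now each measurement carries a mark $b_i$ that may depend on the entire sample. The marks we have seen leak information about the measurements we have not seen. If we use only a small fraction of the sample, this information is spread thinly. A rare region of $\R^d$ could still be exposed by the marks from a common region, so we allow the regions to be treated in a prescribed order.

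\begin{lemma}[Thinning with decoys]\label{lem:thin}
Let $\phi_1,\dots,\phi_n$ be independent with law $\mu$. Let $b_1,\dots,b_n\in\{0,1\}$ be such that the pairs $(\phi_i,b_i)$ are exchangeable. Let $u\in\ball$ be any random vector on the same space. Fix a Borel partition $\Omega_1,\dots,\Omega_J$ of $\R^d$ and an integer $k\le n/2$.

Then we can construct independent vectors $\psi_1,\dots,\psi_k$ with law $\mu$ and variables $c_i\in\{0,1\}$, with $c_i\le b_i$ and with $\psi_i=\phi_i$ on $\{c_i=1\}$, such that for all $i\le k$ and $j\le J$,
\begin{align}
\E\big[(1-c_i)\ip{\psi_i}{u}^2\big]&\le J; \label{eqn:thin-a}\\
\Prob\{b_i=1,\ c_i=0,\ \phi_i\in\Omega_j\}&\le2\sqrt{k/n}\ \mu(\Omega_1\cup\dots\cup\Omega_j). \label{eqn:thin-b}
\end{align}
If $J=1$ and $p:=\Prob\{b_1=1\}>0$, then also
\begin{equation}\label{eqn:thin-c}
\Prob\{b_i=1,\ c_i=0\}\le2p\sqrt{(k/n)\log(\mathrm e/p)}.
\end{equation}
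\end{lemma}

\begin{proof}
Discard the null regions. Put $\mu_j:=\mu(\,\cdot\mid\Omega_j)$ and $T_j:=\mu(\Omega_1\cup\dots\cup\Omega_j)$. The \emph{label} $l_i$ is the index of the region that contains $\phi_i$. Condition on all $n$ labels. The vectors $\phi_i$ are then independent with laws $\mu_{l_i}$.

Visit the indices $i\le k$ in order of increasing label, breaking ties by index. Let $\mathcal G_i$ be generated by the pairs $(\phi_{i'},b_{i'})$ and the additional randomness at the indices visited before $i$. Apart from finitely many marks, these variables are independent of $\phi_i$. Hence $\phi_i$ has a conditional density $q_i$ with respect to $\mu_{l_i}$, given $\mathcal G_i$.

Apply Lemma~\ref{lem:one} to $(\phi_i,b_i)$ with $\mathcal G=\mathcal G_i$ and $\nu=\mu_{l_i}$. The density $\rho_i$ in that lemma satisfies $\rho_i\le q_i$. Given the labels, the resulting vectors $\psi_i$ are independent with laws $\mu_{l_i}$. Unconditionally, they are therefore independent with law $\mu$.

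By~\eqref{eqn:norm}, we have $\int\ip{x}{v}^2\,\mu_j(\mathrm dx)\le1/\mu(\Omega_j)$ for $v\in\ball$. Since $\Prob\{l_i=j\}=\mu(\Omega_j)$, Lemma~\ref{lem:one}(3) shows that each region contributes at most one to~\eqref{eqn:thin-a}.

We turn to the other two bounds. The function $\Psi(t)=t\log t-t+1$ is nonnegative. On $[1,\infty)$, it is increasing and at least $(t-1)^2/(2t)$. Thus $(\rho_i-1)_+\le\sqrt{2\rho_i\Psi(q_i)}$. Lemma~\ref{lem:one}(2) and Cauchy--Schwarz give
\begin{equation}\label{eqn:loss}
\Prob\{b_i=1,\ c_i=0,\ l_i=j\}\le\Big(2\,\Prob\{b_i=1,\ l_i=j\}\cdot\E\big[\ind\{l_i=j\}\,\mathcal I_i\big]\Big)^{1/2}.
\end{equation}
Here $\mathcal I_i$ is the mutual information between $\phi_i$ and $\mathcal G_i$, computed with the labels held fixed.

Suppose that $l_i=j$, and let $n_j$ count the indices $i'>k$ with label $j$. Exchanging $i$ with any such $i'$ preserves the labels, the joint law, and the variables that generate $\mathcal G_i$. So these $n_j+1$ independent vectors all have the same mutual information with $\mathcal G_i$. Fact~\ref{fact:entropy}(3) shows that $(n_j+1)\,\mathcal I_i$ is at most the entropy of the marks visited before $i$.

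The number of these marks is at most $M_j:=\#\{i'\le k:i'\ne i,\ l_{i'}\le j\}$, and each has entropy less than one. The variables $l_i$, $M_j$, and $n_j$ are independent. Moreover, $\E M_j\le kT_j$, and the binomial variable $n_j$ satisfies $\E(n_j+1)^{-1}\le1/((n-k+1)\mu(\Omega_j))$. Therefore,
$$
\E\big[\ind\{l_i=j\}\,\mathcal I_i\big]\le\frac{kT_j}{n-k+1}\le\frac{2kT_j}{n}.
$$
Together with~\eqref{eqn:loss}, this proves~\eqref{eqn:thin-b}. When $J=1$, each mark has entropy at most $p\log(\mathrm e/p)$. Then $\mathcal I_i\le(2k/n)\,p\log(\mathrm e/p)$, and~\eqref{eqn:loss} gives~\eqref{eqn:thin-c}.
\end{proof}

\section{From the golfing width to the minimum conic singular value}
\label{sec:suff}

The golfing width controls one target at a time, while the minimum conic singular value involves all targets at once. A net argument cannot bridge the gap because the metric entropy of $K\cap\sphere$ may be far larger than $n$. We show instead that every distribution on $K\cap\sphere$ has a piece, of mass at least exponentially small in $n$, whose barycenter stays away from the origin.

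\subsection{Proof of Theorem~\ref{thm:suff}: Setup}

Choose scores as in~\eqref{eqn:scores}, and define
$$
H:=\kappa\Lambda,\qquad a:=\frac1{64H^4},\qquad\beta:=\frac a{20H},\qquad\theta:=\Big(\frac a{24H}\Big)^4 .
$$
H\"older's inequality and~\eqref{eqn:fourth} give
\begin{equation}\label{eqn:43}
\norm{s_r(\phi)\ip{\phi}{u}}_{4/3}\le H\quad\text{for $r\in\sphere$ and $u\in K\cap\ball$.}
\end{equation}

\subsection{Step 1: A piece with a large barycenter}

The proof of the next lemma shrinks a set of candidates one measurement at a time, much like the halving algorithm in online learning~\cite{Lit88}.

\begin{lemma}[Large barycenter]\label{lem:bary}
Under the hypotheses of Theorem~\ref{thm:suff}, let $\nu$ be a probability measure on $K\cap\sphere$. There is a Borel set $U$ with $\nu(U)\ge\theta^{2n}$ such that the mean of $\nu(\,\cdot\mid U)$ has norm greater than $\beta$.
\end{lemma}

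\begin{proof}
We first find one score that sees many points of the cone. For each $u\in K\cap\sphere$, relations~\eqref{eqn:moreau} and~\eqref{eqn:scores} give $\E\ip{u-h_n(s_u)}{u}\le1/2$. In other words, $\E[s_u(\phi)\ip{\phi}{u}]\ge1/2$. Draw $u\sim\nu$ independently of $\phi$, and put $Y:=|s_u(\phi)\ip{\phi}{u}|$. By H\"older's inequality and~\eqref{eqn:43},
$$
\tfrac12\le\E Y\le(\E Y^{1/2})^{2/5}(\E Y^{4/3})^{3/5},
\qquad\text{so}\qquad(\E Y^{1/2})^2\ge2a .
$$
Let $u'$ be another independent draw from $\nu$. Cauchy--Schwarz for fixed $\phi$, followed by Jensen's inequality, gives
$$
\E|s_{u'}(\phi)\ip{\phi}{u}|\ge\E\big(\E[Y^{1/2}\mid\phi]\big)^2\ge2a .
$$
Fix a value $r$ of $u'$ for which the conditional expectation is at least $2a$, and write $s=s_r$. Define
$$
U_0:=\big\{v\in K\cap\sphere:\ \E|s(\phi)\ip{\phi}{v}|\ge a\big\}.
$$
The expectation in this definition never exceeds $H$, so $\nu(U_0)\ge a/H\ge\theta$.

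Next, draw $\phi_1,\dots,\phi_n$, and define nested random sets. Given $U_{i-1}$, put $\nu_i:=\nu(\,\cdot\mid U_{i-1})$ and $y_i(v):=s(\phi_i)\ip{\phi_i}{v}$. Let $q_i$ be the lower $\theta$-quantile of $y_i$ under $\nu_i$, so that $\nu_i\{y_i<q_i\}\le\theta\le\nu_i\{y_i\le q_i\}$. Set $U_i:=U_{i-1}\cap\{y_i\le q_i\}$. All these sets have measure at least $\theta^{n+1}\ge\theta^{2n}$.

Suppose that the lemma fails. Then the barycenter of every $U_i$ has norm at most $\beta$. We claim that $\E q_i\le-a/4$. Introduce
$$
M:=\int y_i\dd\nu_i,\qquad A:=\int|y_i|\dd\nu_i,\qquad N:=\int(y_i)_-\dd\nu_i=\frac{A-M}2,\qquad T:=\int_{\{y_i<q_i\}}|y_i|\dd\nu_i .
$$
If $q_i\le0$, then $N\le T-q_i$. If $q_i>0$, then $N\le T$ and $M\ge q_i/2-T$. In both cases,
$$
q_i\le2|M|+3T-N\le\tfrac52|M|+3T-\tfrac12A .
$$
The vector $\phi_i$ is independent of $\nu_i$. The bound on the barycenter gives $\E|M|\le\Lambda\beta\le a/20$. H\"older's inequality and~\eqref{eqn:43} give $\E T\le H\theta^{1/4}=a/24$. The inclusion $U_{i-1}\subset U_0$ gives $\E A\ge a$. The claim follows.

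Let $v$ be the barycenter of $U_n$ divided by $\beta$. Then $v\in K\cap\ball$, and $y_i(v)\le q_i/\beta$ for every $i$. Consequently,
$$
\E\dist\big(r-h_n(s),K^\circ\big)\ge\E\ip{r-h_n(s)}{v}\ge-1+\frac a{4\beta}\ge4 .
$$
This contradicts~\eqref{eqn:scores}.
\end{proof}

\subsection{Step 2: Repairing a conditioned sample}

Set $\lambda:=\beta/(8\Lambda)$ and $\gamma:=(\beta/(8H))^8$. The assumption $m\ge CH^{49}n$ ensures that $\theta^{2n}\ge\mathrm e^{-\gamma m}$ and $\lfloor m/n\rfloor\ge64/\beta^2$. To prove the theorem, it is enough to show that the event
$$
\mathcal A:=\big\{\lambda_{\min}(\Phi;K)\le\lambda\sqrt m\big\}
$$
has probability less than $\mathrm e^{-\gamma m}$. Suppose otherwise.

Let $u\in K\cap\sphere$ be a measurable minimizer of $\norm{\Phi u}$. Apply Lemma~\ref{lem:bary} to the law of $u$ given $\mathcal A$. From now on, condition on $\mathcal A\cap\{u\in U\}$. This event has probability at least $\mathrm e^{-2\gamma m}$, so the new law of the sample has relative entropy at most $2\gamma m$ with respect to $\mu^{\otimes m}$. Under the new law, $\norm{\E u}\ge\beta$, and $\norm{\Phi u}^2\le\lambda^2m$ almost surely.

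For $i=1,\dots,m$ in turn, apply Lemma~\ref{lem:one} with $X=\phi_i$, $b=1$, and $\nu=\mu$. Let $\mathcal G$ contain the earlier measurements and the earlier additional randomness. We obtain independent vectors $\psi_1,\dots,\psi_m$ with law $\mu$. Fact~\ref{fact:entropy}(1)--(2) and Lemma~\ref{lem:one}(2)--(3) give
$$
\frac1m\sum_{i=1}^m\Prob\{c_i=0\}\le\sqrt\gamma
\qquad\text{and}\qquad
\E\big[(1-c_i)\ip{\psi_i}{u}^4\big]\le\kappa^4 .
$$
Separate the kept measurements from the decoys, and apply Cauchy--Schwarz to the latter:
$$
\frac1m\sum_{i=1}^m\E\ip{\psi_i}{u}^2\le\lambda^2+\kappa^2\gamma^{1/4}=2\lambda^2 .
$$
After a random shuffle, $(\psi_1,\dots,\psi_m;u)$ is a test pair with $\norm{\E u}\ge\beta$ and $\norm{\ip{\psi_1}{u}}_2\le\sqrt2\lambda$.

\subsection{Step 3: Averaging and rescaling}

Put $v:=\E u$ and $\bar u:=\E[u\mid\psi_1,\dots,\psi_n]$. By convexity, $\bar u\in K$. The conditional expectations of $u-v$ on disjoint groups of $n$ measurements are its projections onto mutually orthogonal subspaces of $L_2$, and they have equal norms. Bessel's inequality gives
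$$
\E\norm{\bar u-v}^2\le1/\lfloor m/n\rfloor\le\beta^2/64 .
$$
Let $\tilde u:=\bar u/\max\{\norm{\bar u},\norm{v}\}$. This vector lies in $K\cap\ball$, and it is the projection of $\bar u/\norm{v}$ onto $\ball$. Since the projection is a contraction that fixes $v/\norm{v}$, we have $\norm{\E\tilde u}\ge7/8$. Moreover,
$$
\norm{\ip{\psi_1}{\tilde u}}_2\le\norm{\ip{\psi_1}{\bar u}}_2/\beta\le\sqrt2\lambda/\beta\le1/(4\Lambda).
$$
Apply~\eqref{eqn:lower} to the test pair $(\psi_1,\dots,\psi_n;\tilde u)$ to obtain $G_n(K;\Lambda)\ge5/8$. This contradiction establishes Theorem~\ref{thm:suff}. \qed

\section{From stability to the golfing width}
\label{sec:nec}

The natural score is the conditional mean of a coefficient in a dual certificate. After averaging over subsamples, the actual coefficients are close to this score. That observation is not enough, because the errors are multiplied by the numbers $\ip{\phi_i}{u}$, which can be as large as $\sqrt d$ when $u$ depends on the sample.

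We use decoys twice to overcome this difficulty. The first use shows that the error is small relative to $\E|s(\phi_1)\ip{\phi_1}{u}|$. The second shows that the negative part of $s(\phi_1)\ip{\phi_1}{u}$ has a mean of at most logarithmic size.

\subsection{Proof of Theorem~\ref{thm:nec}: Setup}

Define
$$
\Delta:=\frac{3dm\Lambda}\eps,\qquad\ell:=\log\Delta\ge1,\qquad\delta:=\frac\eps{2000\Lambda\ell},\qquad L:=\big\lceil C_0(\Lambda/\eps)^4\ell^3\big\rceil,
$$
where $C_0$ is a sufficiently large absolute constant. We work with the sample sizes $N_0:=Lm$, $N_1:=L^2m$, and $N_2:=L^3m$. The hypothesis on $n$ allows us to assume that $n\ge160\,\ell N_2$. We also abbreviate
\begin{equation}\label{eqn:xi}
\xi:=\sqrt{\ell/L}\le\frac{\eps^2}{\sqrt{C_0}\,\Lambda^2\ell}.
\end{equation}

\subsection{Step 1: The averaged certificate and the score}

Suppose that a sample of size $m$ is $\Lambda$-stable in the direction $r$. The minimax theorem provides $a\in\R^m$ with $\norm{a}\le\Lambda\sqrt m$ and
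$$
\ip{r}{u}\le\frac1m\sum_{i=1}^ma_i\ip{\phi_i}{u}\quad\text{for all $u\in K$.}
$$
Choose the vector $a$ of least norm, and set $\chi=1$. For the other samples, set $a=0$ and $\chi=0$. This choice is Borel, and it commutes with permutations of the sample. Let $p_0:=\E\chi\ge1/2$. By symmetry, $\E a_1^2\le p_0\Lambda^2$.

Now take a sample of size $N_0$. Let $p_0\bar\chi$ be the average of $\chi$ over all subsamples of size $m$. Let $p_0\bar a_i$ be the average coefficient of $\phi_i$ over the subsamples that contain it. For every sample,
\begin{equation}\label{eqn:cert}
\bar\chi\,\ip{r}{u}\le\frac1{N_0}\sum_{i=1}^{N_0}\bar a_i\ip{\phi_i}{u}\quad\text{for all $u\in K$.}
\end{equation}
Define $s_0(x):=\E[\bar a_1\mid\phi_1=x]$ and $\sigma^2(x):=\Var(\bar a_1\mid\phi_1=x)$. Then $\E s_0(\phi)^2\le2\Lambda^2$ and $|s_0|\le2\Lambda\sqrt m$.

A $U$-statistic of order $k$ in $N$ variables has at most $k/N$ times the variance of its kernel~\cite[Thm.~5.2]{Hoe48}. We apply this fact to $\bar\chi$ and, conditionally on $\phi_1$, to $\bar a_1$. It yields
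\begin{equation}\label{eqn:var}
\E|\bar\chi-1|\le L^{-1/2}\le\xi\qquad\text{and}\qquad\E\sigma^2(\phi)\le2\Lambda^2/L .
\end{equation}
Our score retains the measurements whose coefficient is predictable:
$$
\Omega:=\big\{x:\ \sigma(x)\le\delta|s_0(x)|\ \text{ and }\ \norm{x}\le\Delta^8\big\}
\qquad\text{and}\qquad s:=s_0\ind_\Omega .
$$
Clearly $\norm{s(\phi)}_2\le\sqrt2\Lambda$. Since $\E\norm{\phi}^2\le d$, we have $\Prob\{\norm{\phi}>\Delta^8\}\le d\Delta^{-16}$. It follows that
\begin{equation}\label{eqn:close}
\E\big(\bar a_1-s(\phi_1)\big)^2\le(1+\delta^{-2})\,\frac{2\Lambda^2}L+\frac{4\Lambda^2md}{\Delta^{16}}\le\frac{\eps^2}{1500\,\ell},
\end{equation}
provided that $C_0$ is large enough.

\subsection{Step 2: An inequality with a relative error}

\begin{proposition}\label{prop:rel}
For every test pair of size $N_2$, the variable $Y:=s(\phi_1)\ip{\phi_1}{u}$ satisfies
$$
\E\ip{r}{u}\le\E Y+3\delta\,\E|Y|+\eps/2 .
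$$
\end{proposition}

\begin{proof}
Write $z:=\ip{\phi_1}{u}$, and define
$$
\zeta(x):=\E[z\mid\phi_1=x],\qquad\tau(x):=2+\E\big[|z|\bigm|\phi_1=x\big],\qquad Z:=1+\E\big[|s(\phi)|\,\tau(\phi)\big].
$$
Note that $\E Y=\E[s(\phi)\zeta(\phi)]$ and $Z\le\E|Y|+4\Lambda$.

\emph{Averaging the test vector.} Let $\bar u:=\E[u\mid\phi_1,\dots,\phi_{N_1}]\in K\cap\ball$, and put $\bar z_i:=\ip{\phi_i}{\bar u}$. We claim that
\begin{equation}\label{eqn:avg}
\E\big[|\bar z_1-\zeta(x)|\bigm|\phi_1=x\big]\le5\xi\,\tau(x)\quad\text{for almost every $x\in\Omega$.}
\end{equation}
Condition on $\phi_1=x$. Let $V$ be either $1+z_+$ or $1+z_-$, so that $1\le V\le\Delta^9$. The function $\E[V\mid\phi_2,\dots,\phi_{N_2}]/\E V$ is a symmetric probability density with relative entropy at most $9\ell$. Its variables include $L$ disjoint groups of size $N_1-1$. By Fact~\ref{fact:entropy}(2), the marginal on each group has relative entropy at most $9\ell/L$. Pinsker's inequality gives
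$$
\E\big|\E[V\mid\phi_2,\dots,\phi_{N_1}]-\E V\big|\le\sqrt{18}\,\xi\,\E V .
$$
Add the bounds for the two choices of $V$ to obtain~\eqref{eqn:avg}.

\emph{Removing the outliers.} For $i\le N_1$, introduce the marks
$$
b_i:=\ind\big\{\phi_i\in\Omega\ \text{ and }\ |\bar z_i|\le2\tau(\phi_i)\big\}.
$$
Since $|\zeta|\le\tau$, Markov's inequality and~\eqref{eqn:avg} give $\Prob\{b_i=0\mid\phi_i=x\}\le5\xi$ on $\Omega$. We measure the importance of a measurement by
$$
\omega:=\frac{|s|\,\tau}Z+\frac{s^2}{2\Lambda^2}.
$$
This function vanishes off $\Omega$, has mean at most two, and is bounded by $\Delta^9$. Partition $\R^d$ into the sets $\{2^{j-1}<\omega\le2^j\}$ for $j\ge1$, listed in \emph{decreasing} order of $j$ and followed by $\{\omega\le1\}$. There are $J\le15\ell$ nonempty regions.

Apply Lemma~\ref{lem:thin} to $\phi_1,\dots,\phi_{N_1}$ and $\bar u$, with this partition and with $k=N_0$. By~\eqref{eqn:thin-b},
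$$
\E\big[b_i(1-c_i)\,\omega(\phi_i)\big]\le\frac2{\sqrt L}\Big(1+\sum_{j\ge1}2^j\mu\{\omega>2^{j-1}\}\Big)\le\frac2{\sqrt L}\big(1+4\E\omega(\phi)\big)\le18\xi .
$$
The unmarked measurements contribute $\E[(1-b_i)\,\omega(\phi_i)]\le10\xi$. The vectors $\phi_i$ and $\psi_i$ have the same law, and they agree when $c_i=1$. Hence
\begin{equation}\label{eqn:omega}
\E\big[(1-c_i)\,\omega(\psi_i)\big]=\E\big[(1-c_i)\,\omega(\phi_i)\big]\le28\xi .
\end{equation}

\emph{Applying the certificate.} Form $\bar\chi$ and $\bar a_i$ from the sample $\psi_1,\dots,\psi_{N_0}$. These vectors are exactly independent with law $\mu$, so all the estimates of Step~1 apply. By~\eqref{eqn:cert} and~\eqref{eqn:var},
\begin{equation}\label{eqn:apply}
\E\ip{r}{u}=\E\ip{r}{\bar u}\le\xi+\frac1{N_0}\sum_{i=1}^{N_0}\E\big[\bar a_i\ip{\psi_i}{\bar u}\big].
\end{equation}
Split each summand into three terms:
$$
\bar a_i\ip{\psi_i}{\bar u}=c_i\,s(\phi_i)\,\bar z_i+c_i\big(\bar a_i-s(\psi_i)\big)\bar z_i+(1-c_i)\,\bar a_i\ip{\psi_i}{\bar u}.
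$$
The first term equals $s\zeta-(1-c_i)s\zeta+c_is\cdot(\bar z_i-\zeta)$, with $s$ and $\zeta$ evaluated at $\phi_i$. Since $|s\zeta|\le Z\omega$, the bounds~\eqref{eqn:omega} and~\eqref{eqn:avg} show that its mean is at most $\E Y+33\xi Z$.

The second term vanishes unless $\psi_i\in\Omega$ and $|\bar z_i|\le2\tau(\psi_i)$. Conditioning on $\psi_i$, we bound its mean by $2\E[(\sigma\tau\ind_\Omega)(\phi)]\le2\delta Z$.

For the third term, we use Cauchy--Schwarz and the decoy bound~\eqref{eqn:thin-a}. In view of~\eqref{eqn:omega}, \eqref{eqn:close}, and~\eqref{eqn:xi}, its mean is at most
$$
\sqrt J\,\Big(\norm{(1-c_i)s(\psi_i)}_2+\norm{\bar a_i-s(\psi_i)}_2\Big)\le\sqrt{15\ell}\cdot\Lambda\sqrt{56\xi}+\frac\eps{10}\le\frac\eps5
$$
when $C_0$ is large. For large $C_0$, we also have $33\xi\le\delta$. Thus, the right-hand side of~\eqref{eqn:apply} is at most
$$
\xi+\E Y+3\delta\,(\E|Y|+4\Lambda)+\eps/5\le\E Y+3\delta\,\E|Y|+\eps/2 . \qedhere
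$$
\end{proof}

\subsection{Step 3: The negative part}

If $Y$ had a large negative part, we could keep only the measurements responsible for it and replace all the others by decoys. The resulting test pair would violate Proposition~\ref{prop:rel}.

\begin{proposition}\label{prop:neg}
For every test pair of size $n$, the variable $Y:=s(\phi_1)\ip{\phi_1}{u}$ satisfies $\E Y_-\le145\Lambda\ell$.
\end{proposition}

\begin{proof}
Write $Y_i:=s(\phi_i)\ip{\phi_i}{u}$, and note that $|Y_i|\le\Delta^9$. Fix $t\in[1,\Delta^9]$, and let $p:=\Prob\{Y\le-t\}$. We claim that $tp\le16\Lambda$. This is clear if $p<\Delta^{-9}$, so we may assume that $\log(\mathrm e/p)\le10\ell$.

Apply Lemma~\ref{lem:thin} with the marks $b_i:=\ind\{Y_i\le-t\}$, with $J=1$, and with $k=N_2$. Since $n\ge160\,\ell N_2$, the bound~\eqref{eqn:thin-c} gives $\Prob\{c_i=1\}\ge p/2$. Therefore,
$$
Q:=\frac1{N_2}\sum_{i=1}^{N_2}\E\big[c_i|Y_i|\big]\ge\frac{tp}2 .
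$$
By~\eqref{eqn:thin-a}, the decoys satisfy $\E\big[(1-c_i)\,|s(\psi_i)\ip{\psi_i}{u}|\big]\le\sqrt2\Lambda$. Shuffle the $\psi_i$ to obtain a test pair of size $N_2$. For this pair, the variable $Y':=s(\psi_1)\ip{\psi_1}{u}$ satisfies
$$
\E Y'\le-Q+\sqrt2\Lambda\qquad\text{and}\qquad\E|Y'|\le Q+\sqrt2\Lambda .
$$
Since $3\delta\le1/2$, Proposition~\ref{prop:rel} yields
$$
-1\le\E\ip{r}{u}\le-\tfrac12Q+\tfrac32\sqrt2\,\Lambda+\tfrac12 .
$$
So $Q\le8\Lambda$, and the claim follows. Integrating over $t$, we conclude that $\E Y_-\le1+16\Lambda\cdot9\ell\le145\Lambda\ell$.
\end{proof}

\subsection{Combining the bounds}

Consider any test pair of size $n$, and let $Y:=s(\phi_1)\ip{\phi_1}{u}$. According to~\eqref{eqn:dual}, we must show that $\E\ip{r}{u}-\E Y\le\eps$. This is immediate when $\E Y\ge1$. Otherwise, Proposition~\ref{prop:neg} gives
$$
\E|Y|=\E Y+2\E Y_-\le300\Lambda\ell .
$$
The first $N_2$ measurements form a test pair with the same vector $u$. Proposition~\ref{prop:rel} now delivers
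$$
\E\ip{r}{u}-\E Y\le900\,\delta\Lambda\ell+\eps/2\le\eps .
$$
This completes the proof of Theorem~\ref{thm:nec}. \qed

\end{document}
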